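\documentclass[amsmath,amssymb,prl,onecolumn]{revtex4}
\begin{document}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Strongly polarized couplings force pinwheels in a saturating model of visual maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In many models for the development of orientation maps, pinwheels annihilate in pairs. Lee, Yahyanejad and Kardar proposed, from a linear analysis and simulations, that pinwheels survive when the interactions are invariant only under joint rotations of orientation and topography. We prove a strong form of this proposal for their nonlinear model, with smooth interactions on the continuum or on a sufficiently fine lattice. The hypothesis is that one polarization, longitudinal or transverse, is amplified, and that the gain of the other is sufficiently small in comparison. For vector fields and filters of any bandwidth, {\em every} linearly stable state then has a pinwheel in every disc of a fixed radius. For director fields and sufficiently narrow filters, every stable state on a large torus has a pinwheel density bounded below. On a finite lattice, almost every initial condition therefore ends with a number of pinwheels proportional to the area. We do not assume a regular pattern, Gaussian statistics, or closeness to onset. Reduced symmetry alone is not sufficient: for weak anisotropy we construct stable continuum states without pinwheels.
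\end{abstract}

\maketitle

\section{Introduction}

Most neurons of the primary visual cortex are tuned to the orientation of an edge\cite{HW}. In carnivores and primates the preferred orientations form a map that is smooth except at {\em pinwheels}, points around which the preference turns through all angles\cite{BG}. Since the work of Swindale\cite{Swindale}, the development of this map has been described by a two-component field that grows from noise under a band-pass filter and then saturates. Wolf and Geisel\cite{WG} showed that the growth phase produces many pinwheels. They also found numerically that the saturated phase tends to remove them, leaving pinwheel-free stripes, or `rainbows.' Why the cortex keeps its pinwheels thus became a central question. Proposed answers include economy of wiring\cite{KC}, long-range nonlinear interactions\cite{Wolf}, and coupling to ocular dominance\cite{Reichl}.

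Lee, Yahyanejad and Kardar (LYK) suggested that symmetry is the answer\cite{LYK}. Rotating an image moves its edges as well as turning them, so the development rule need only be invariant under {\em joint} rotations of orientation and position, also called shift--twist symmetry\cite{Bressloff}. Longitudinal and transverse Fourier modes can then grow at different rates. LYK argued that a map dominated by one polarization cannot be a rainbow, and their simulations ended in a lattice of pinwheels. Related proposals appear in Refs.~\cite{Mayer,TC}, and Gaussian ensembles with this symmetry are analyzed in Ref.~\cite{SKLW}. The closest later work is that of Schnabel, Kaschube and Wolf\cite{SKW}. Using amplitude equations near onset, they compared stripes, pinwheel crystals and quasiperiodic patterns. They concluded that the symmetry shapes these patterns but does not directly control the stability of pinwheels.

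Exhibiting a stable pattern with pinwheels does not settle the question, because development might end somewhere else. One has to exclude {\em all} stable patterns with few pinwheels, including irregular ones. Moreover, an expansion about onset is not available for the LYK equation, in which each site saturates by itself. We know of no published result that overcomes these two difficulties. We prove the following, for smooth interactions on the continuum or on a fine lattice.

\par\noindent{\em (a)} Suppose that the field is a vector, and that the filter is excitatory at short range and close enough to one that acts on a single polarization. Then every stable state has a pinwheel in every disc of a fixed radius (Theorem 1).

\par\noindent{\em (b)} Suppose that the field is a director, as orientation preference really is, and that the filter also has a sufficiently narrow pass band. Then every stable state on a large torus has a pinwheel density bounded below (Theorem 2).

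\par\noindent{\em (c)} In both cases, on a finite lattice, annihilation stops at a positive density for almost every initial condition. The bound does not deteriorate as the system grows or the lattice is refined (Corollary).

\par\noindent{\em (d)} A small anisotropic perturbation of an isotropic filter with a nondegenerate peak still has stable rainbows in the continuum (Theorem 3).

Section~\ref{model} sets up the model. Section~\ref{results} gives the precise statements and the mechanisms behind them. The longer proofs are in the supporting information.

\section{Evolving fields with joint rotation symmetry}\label{model}

The map is a field $s$ with values in $\R^2\cong\mathbb{C}$. A rotation of the visual field by an angle $\alpha$ rotates $s$ by $m\alpha$. For a {\em vector} field $m=1$. For a {\em director} field $m=2$, and the preferred orientation is $\frac12\arg s$.

The sites form the lattice $b\mathbb{Z}^2$, and the measure $\mu$ gives each site the weight $b^2$. The case $b=0$ means the continuum, with Lebesgue measure and with statements about $s$ understood almost everywhere. The cortex is either a square torus of side $N$ (a multiple of $b$ if $b>0$) or the plane ($N=\infty$). Fields on a torus are extended periodically. The evolution is
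\be\label{evol}
\partial_t s=s\,(1-|s|^2)+\kappa h,\qquad h(x)=(Ws)(x)=\int_{\R^2} W(x-y)\,s(y)\,d\mu(y),
\ee
where $0<\kappa\le1$ is the overall strength of the interactions. The {\em input field} $h$ is defined at every point of the plane, even when $b>0$. The kernel is a matrix-valued Schwartz function of the form
\be\label{kernel}
W(x)=J(|x|)\,I+K(|x|)\,e_xe_x^{T},\qquad e_x=(\cos m\phi,\sin m\phi),
\ee
where $\phi$ is the polar angle of $x$. For $m=1$ this is Eq.~(2) of LYK, with smooth couplings. For $m=2$ it is the corresponding shift--twist coupling of directors. The Fourier transform of the kernel is
\be
\widehat W(q)=\lambda_\parallel(|q|)\,e_qe_q^T+\lambda_\perp(|q|)\,(I-e_qe_q^T).
\ee
The longitudinal and transverse {\em gains} $\lambda_\parallel$ and $\lambda_\perp$ coincide exactly when $K=0$. The substitution $s\to is$ exchanges them, so all our results for longitudinal dominance also hold for transverse dominance.

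Equation~(\ref{evol}) is the gradient flow of the energy $\int[\frac14(|s|^2-1)^2-\frac\kappa2 s\cdot h]\,d\mu$. We call $s$ a {\em stable state} if it is bounded, satisfies
\be\label{steady}
(|s|^2-1)\,s=\kappa h,
\ee
and has a nonnegative second variation:
\be\label{Q}
\int\left[(|s|^2-1)|v|^2+2(s\cdot v)^2-\kappa\, v\cdot Wv\right]d\mu\ \ge\ 0
\ee
for every square-integrable $v$ on the cortex. This includes all local minima of the energy, and also marginally stable states.

We count only pinwheels that are robust. A smooth simple closed curve $\Gamma$ of diameter at most $2$ is an {\em $\eta$-pinwheel} if $|h|\ge\eta$ and $|\nabla h|\le1/\eta$ within distance $\eta$ of $\Gamma$, and $h$ has a nonzero winding number along $\Gamma$. Pinwheels are {\em disjoint} if the regions they enclose are disjoint. In Theorems 1 and 2, $s$ is a positive multiple of $h$ wherever $|h|\ge\eta$, so the map itself has the same winding. The lattice resolves this winding when $b\ll\eta^2$, since directions at neighboring sites near $\Gamma$ then differ by $O(b/\eta^2)$.

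\section{Pinwheels in stable maps}\label{results}

\subsection{A consequence of stability}

A single polarization does not by itself produce pinwheels. The stripe pattern $h=(\cos x_1,0)$ is purely longitudinal, and has lines of zeros instead. Our first step excludes such lines. A saturated site with a weak input is easily turned, with a susceptibility of order $1/|h|$, and too many such sites make the pattern unstable.

Let $n$ be a unit vector field perpendicular to $s$. Equation~(\ref{steady}) implies $|s|^2-1\le\kappa|h|$. Taking $v=fn$ in Eq.~(\ref{Q}), with $f$ a scalar function, gives
\be\label{basic}
\int fn\cdot W(fn)\,d\mu\ \le\ \frac1\kappa\int(|s|^2-1)f^2\,d\mu\ \le\ \int|h|f^2\,d\mu .
\ee
We write $B_r(a)$ for the disc of radius $r$ about $a$.

\medskip\noindent{\bf Lemma 1.} {\em Let $w>0$ and $N>4r$. Suppose that the kernel, periodized if $N<\infty$, satisfies $|W(x)-wI|\le w/4$ in operator norm for $|x|\le2r$. Then every stable state has $|s|\ge1$, and for all $a$ and all $\tau>0$,}
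\be\label{inverse}
\int_{B_r(a)}\frac{d\mu}{|h|+\tau}\le\frac8w .
\ee

\noindent{\em Proof.} We are free to choose the sign of $n$ at each site. We can therefore split the disc into sets $S_1,S_2$ such that $n_i\ge1/\sqrt2$ on $S_i$. For $f\ge0$ supported in one of these sets,
\[
\int fn\cdot W(fn)\,d\mu\ \ge\ w\Big|\int fn\,d\mu\Big|^2-\frac w4\Big(\int f\,d\mu\Big)^2\ \ge\ \frac w4\Big(\int f\,d\mu\Big)^2 .
\]
Let $f$ be the indicator of $S_i\cap\{|s|<1\}$. The first inequality in Eq.~(\ref{basic}) shows that this set is null. Next let $f=1/(|h|+\tau)$ on $S_i$. Equation~(\ref{basic}) gives $\frac w4(\int f)^2\le\int f$, so $\int f\le4/w$. Adding the two sets proves the claim. $\square$

\medskip
Since $h$ is Lipschitz, the integral of $1/|h|$ across a line of zeros diverges logarithmically. Stable continuum maps with short-range excitation thus have no such lines, whatever their symmetry. Polarization is what prevents the zeros from disappearing altogether.

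\subsection{Vector fields}

For $m=1$, the kernel $-\nabla\nabla G$, with $G$ radial, is purely longitudinal: $\lambda_\parallel=q^2\widehat G$ and $\lambda_\perp=0$. It is excitatory at short range if $G''(0)<0$, which is automatic when $\lambda_\parallel$ is nonnegative and not identically zero. We measure perturbations of the kernel by
\[
\|V\|=\sup_x\,(1+|x|)^3\big(|V(x)|+|\nabla V(x)|\big).
\]

\noindent{\bf Theorem 1.} {\em Let $m=1$, and let $G$ be a radial Schwartz function with $G''(0)<0$. There are constants $\varepsilon,\eta,R>0$, depending only on $G$, with the following property. Suppose that}
\[
W=-\nabla\nabla G+V,\qquad \|V\|\le\varepsilon,\qquad 0\le b\le\varepsilon,\qquad 0<\kappa\le1,\qquad 3R\le N\le\infty .
\]
{\em Then every stable state has $|s|\ge1$, and every disc of radius $R$ contains an $\eta$-pinwheel with winding number $+1$.}

\medskip
The input field is close to the gradient of a bounded function $u$. This alone is not enough, since the level curves of $u$ might follow long ridges. Lemma 1 forbids such ridges. Hence $u$ has small closed level curves near its high points, and $h$ winds once around each.

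Filters of this kind have the center--surround form used by LYK. Take any smooth collinear coupling $K\ge0$, not identically zero and supported in an annulus, and set
\[
J(r)=\int_r^\infty K(r')\,\frac{dr'}{r'}-K(r).
\]
Then $J$ is positive in the center and takes negative values in the surround. The kernel~(\ref{kernel}) equals $-\nabla^\perp\nabla^\perp G$, where $\nabla^\perp=(-\partial_2,\partial_1)$ and $G'=-r(J+K)$. It is purely transverse, so Theorem 1 applies to it and to all nearby filters.

\subsection{Director fields}

For general $m$, a longitudinal field has the form
\be\label{D}
h=DU,\qquad DU\equiv(\partial_1+i\partial_2)^mU,\qquad U\ \hbox{real}.
\ee
When $m=2$ this is the traceless Hessian of $U$, and pinwheels are umbilic points. The preceding argument now fails, because a periodic function need not have any umbilics. For example, let $U=\sin x_1\sin x_2+A(x_1)-A(x_2)$, with $A$ periodic and $A''(x)=-\cos2x+\frac12\cos4x$. The derivative $\partial_1\partial_2U$ vanishes only where $\cos x_1\cos x_2=0$, and there $(\partial_1^2-\partial_2^2)U\ge3/4$. (Umbilic-free constructions underlie the recent counterexamples to the Carath\'eodory conjecture\cite{AU}, and we claim no novelty for this one.)

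A different obstruction appears when the filter selects a wavelength, which we normalize to $\Lambda=2\pi$. Fix $q_{\max}\ge2$. For $0<\delta<1/2$, call the filter {\em $\delta$-selective} if both gains vanish for $q\ge q_{\max}$, and
\be\label{selective}
\max\lambda_\parallel=1,\qquad \lambda_\parallel\ge-\delta,\qquad |\lambda_\perp|\le\delta,\qquad |\lambda_\parallel(q)|\le\delta\ \hbox{ for }|q-1|>\delta .
\ee

\noindent{\bf Theorem 2.} {\em Let $m=1$ or $2$. There are constants $0<\delta<\eta$ and $c>0$, depending only on $q_{\max}$, with the following property. Suppose that the filter is $\delta$-selective, $0\le b\le\delta$, and $0<\kappa\le1$. Let $N$ be finite and sufficiently large, depending only on the filter. Then every stable state has at least $cN^2$ disjoint $\eta$-pinwheels, and $s$ is a positive multiple of $h$ wherever $|h|\ge\eta$.}

\medskip
The saturated field $s$ has strong harmonics, but its input $h$ nearly solves the Helmholtz equation. For a Helmholtz wave $h=|h|e^{i\theta}$, the current $j=|h|^2\nabla\theta$ is conserved. Without pinwheels $\nabla\theta$ is curl-free, and averaging by parts suggests
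\[
\big\langle|h|^2|\nabla\theta|^2\big\rangle=\langle j\cdot\nabla\theta\rangle=\langle j\rangle\cdot\langle\nabla\theta\rangle .
\]
A rainbow satisfies this identity by carrying a net current. A field with a single polarization has equal power at $q$ and $-q$, and so carries none. Without pinwheels its phase would be constant between lines of zeros, and stability forbids those lines. The supporting information turns this argument into a proof.

\subsection{Development from random initial conditions}

\noindent{\bf Corollary.} {\em Assume the hypotheses of Theorem 1 or Theorem 2, with $b>0$ and $N<\infty$. For Lebesgue-almost every initial condition, the solution of Eq.~(\ref{evol}) converges to a stable state. At all sufficiently late times it has at least $cN^2$ disjoint $(\eta/2)$-pinwheels, where $c,\eta>0$ are independent of $N$, $b$ and $\kappa$.}

\medskip
This covers every random initial condition with a probability density, such as weak independent Gaussian noise. The bound is uniform as $b\to0$, so it is not an effect of lattice pinning. It is also uniform as $\kappa\to0$, so the interactions can be arbitrarily weak compared with the local saturation.

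\subsection{Weak anisotropy}

In the linear regime, even a small difference between the peak gains eventually selects one polarization\cite{LYK}. One might therefore expect any $K\neq0$ to eliminate the rainbows. It does not.

\medskip\noindent{\bf Theorem 3.} {\em Let $b=0$, $m=1$ or $2$, and fix $\kappa$. Let $W_0$ be a kernel with $K=0$ whose gain $\lambda$ has a positive maximum, attained only at $\bar q>0$, with $\lambda''(\bar q)<0$. Let $W_1$ be any kernel of the form~(\ref{kernel}). For all sufficiently small $|\nu|$, the model with kernel $W_0+\nu W_1$ has a periodic steady state, depending only on $x_1$, in which neither $s$ nor $h$ vanishes. This state is stable in the plane, and on every torus whose side is a multiple of its period. On such a torus its only neutral mode is translation.}

\section{Conclusions}

The results can be summarized in the family $\lambda_\parallel=g(q)$, $\lambda_\perp=\gamma\,g(q)$. Here $g\ge0$ is a smooth bump supported away from $q=0$, with a unique nondegenerate maximum of height one, and sufficiently narrow if the field is a director. Full rotation symmetry holds only at $\gamma=1$. For $\gamma$ near $1$ there are stable continuum maps without pinwheels. For $\gamma$ near $0$ every stable map on a large torus has a positive density of them. The mechanism proposed by LYK is therefore sufficient to preserve pinwheels in the saturated regime, without noise, disorder, a second map, or additional nonlinearities, provided that the polarization is strong enough.

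We have not located the transition between the two regimes. The tolerance $\varepsilon$ in Theorem 1 can be computed from the proof but is very small, and the constants in Theorem 2 come from compactness. In particular, we do not claim that the step-function filter simulated by LYK satisfies our hypotheses, or that the pinwheels form a lattice. Director fields with broad filters also remain open.

\bigskip
\begin{center}{\bf SUPPORTING INFORMATION}\end{center}

\noindent{\bf Closed Level Curves}

\medskip\noindent{\bf Lemma 2.} {\em Given $M\ge1$ and $A>0$, there are $\sigma\in(0,1]$ and $R>0$ with the following property. Let $u$ be smooth on $\R^2$, with $|u|\le M$ and $|\nabla^2u|\le M$, and suppose that}
\be\label{A}
\int_{B_2(a)}\frac{dx}{|\nabla u|+\sigma}\le A\qquad\hbox{for every }a .
\ee
{\em Then every disc of radius $R$ contains a simple closed level curve of $u$, of diameter at most $2$, on which $|\nabla u|>2\sigma$.}

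\medskip\noindent{\em Proof.} Choose $\tau\in(0,M/4)$ so small that $\beta=2\sqrt{M\tau}$ satisfies
\[
\log\Big(1+\frac M{2\beta}\Big)>MA .
\]
Then choose $\sigma\le\min(\beta,1)$ with $36M^2A\sigma<\tau$, and put $R=3(2M/\tau+2)$.

{\em Step 1: a near maximum.} Start at the center of the given disc. Whenever some point within distance $3$ has a value of $u$ larger by more than $\tau$, move to it. There are at most $2M/\tau$ moves. We stop at a point $a$ such that $B_3(a)$ lies in the disc and $u\le u(a)+\tau$ on $B_3(a)$.

{\em Step 2: the top is flat.} Let $x\in B_2(a)$ satisfy $u(x)\ge u(a)-\tau$. Move a distance $\ell=2\sqrt{\tau/M}<1$ in the direction of $\nabla u(x)$. Taylor's formula gives $\ell|\nabla u(x)|-M\ell^2/2\le2\tau$, that is, $|\nabla u(x)|\le\beta$.

{\em Step 3: the top is small.} Let $\Omega$ be the component of $\{u>u(a)-\tau\}$ containing $a$. Suppose that $\Omega$ is not contained in $B_1(a)$. It then meets every circle about $a$ with radius in $[1/2,1]$. By Step 2, $|\nabla u|\le\beta+M|y|$ at arc length $y$ from the meeting point. Hence
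\[
\int_{B_2(a)}\frac{dx}{|\nabla u|+\sigma}\ \ge\ \frac12\int_{-1}^1\frac{dy}{2\beta+M|y|}\ =\ \frac1M\log\Big(1+\frac M{2\beta}\Big)>A,
\]
a contradiction. Thus $\Omega\subset B_1(a)$.

{\em Step 4: a regular level.} We need a quantitative Sard estimate, in the spirit of Ref.~\cite{Yomdin}. Here it follows directly from Eq.~(\ref{A}). Let $Z=\{x\in B_1(a):|\nabla u|\le2\sigma\}$, and let $x_1,\dots,x_k$ be a maximal $\sigma$-separated subset of $Z$. The discs $B_{\sigma/2}(x_i)$ are disjoint, and on them $|\nabla u|+\sigma\le4M\sigma$. Equation~(\ref{A}) gives $k\le6MA/\sigma$. The discs $B_\sigma(x_i)$ cover $Z$, and $u$ varies by at most $6M\sigma^2$ on each. So $u(Z)$ has length at most $36M^2A\sigma<\tau$.

Choose a level $u_*\in(u(a)-\tau,u(a))$ outside $u(Z)$. The component of $\{u>u_*\}$ containing $a$ has its closure in $\Omega$. On its boundary $u=u_*$ and $|\nabla u|>2\sigma$. This boundary is therefore a nonempty finite union of smooth simple closed curves in $B_1(a)$, and any one of them will do. $\square$

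\bigskip\noindent{\bf Proof of Theorem 1}

\medskip\noindent
Take $\varepsilon\le1$. The integrals $\int(1+|x-y|)^{-3}d\mu(y)$ are bounded uniformly in $x$ and in $b\le1$. If $S=\sup|s|$, Eq.~(\ref{steady}) therefore gives $(S^2-1)S\le CS$, so $S$ is bounded in terms of $G$ alone. Define
\[
u(x)=-\int_{\R^2}\nabla G(x-y)\cdot s(y)\,d\mu(y).
\]
Then $h=\nabla u+Vs$, and there is $M\ge2$, depending only on $G$, such that
\be\label{M}
|u|\le M,\qquad|\nabla^2u|\le M,\qquad|\nabla h|\le M,\qquad|h-\nabla u|\le M\varepsilon .
\ee

Put $w=-G''(0)$, and fix $r\le1$ such that $|-\nabla\nabla G(x)-wI|\le w/8$ for $|x|\le2r$. On this disc, adding $V$ and periodizing change the kernel by at most $\varepsilon+CN^{-3}$. Lemma 1 thus applies when $\varepsilon$ is small and $N$ is large. In particular $|s|\ge1$, and by Eq.~(\ref{steady}) $s$ is a positive multiple of $h$ wherever $h\ne0$.

Let $A$ be $8/w$ times the number of discs of radius $r/2$ needed to cover a disc of radius $2$. Take $\sigma$ and $R$ from Lemma 2. Enlarge $R$ so that $N\ge3R$ suffices for Lemma 1, and require also that $\varepsilon\le\min(r/2,\sigma/(4M))$.

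For $x\in B_{r/2}(a)$, let $y$ be the nearest site ($y=x$ if $b=0$). Then $y\in B_r(a)$, and Eq.~(\ref{M}) gives $|h(y)|\le|\nabla u(x)|+\sigma/2$. Lemma 1 with $\tau=\sigma/2$ now yields
\[
\int_{B_{r/2}(a)}\frac{dx}{|\nabla u|+\sigma}\ \le\ \int_{B_r(a)}\frac{d\mu}{|h|+\sigma/2}\ \le\ \frac8w .
\]
Hence Eq.~(\ref{A}) holds, and every disc of radius $R$ contains a curve $\Gamma$ as in Lemma 2.

Along $\Gamma$ the field $\nabla u$ is a nonvanishing normal, so its winding number is $+1$. Since $|h-\nabla u|\le\sigma/4$, the same is true of $h$. Within distance $\sigma/M$ of $\Gamma$ we have $|h|\ge\sigma/2$ and $|\nabla h|\le M$. Thus $\Gamma$ is an $\eta$-pinwheel with $\eta=\sigma/M$. $\square$

\bigskip\noindent{\bf Zeros of a Polarized Wave}

\medskip\noindent
The next statement concerns random fields whose law is translation invariant (stationary). They need not be Gaussian, isotropic or ergodic. The link between circulating currents and zeros is classical in wave physics\cite{waves}, and Step 4 below is a form of the div--curl argument\cite{Murat}.

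\medskip\noindent{\bf Lemma 3.} {\em Let $U$ be a stationary, smooth, real random field with $\Delta U+U=0$. Suppose that $U$ and all its derivatives have finite second moments. Let $h=DU$ as in Eq.~(\ref{D}), and suppose that $\E\,|h(0)|^{-1}<\infty$. Then with positive probability $h$ has an isolated zero with nonzero winding number.}

\medskip\noindent{\em Proof. Step 1: zeros are isolated.} Almost surely $1/|h|$ is locally integrable. The field $h$ is real analytic, so its zero set is locally a finite union of points and analytic arcs\cite{BM}. Near an arc, $|h|$ would be bounded by a constant times the distance to the arc, and $1/|h|$ would not be integrable. The zero set is therefore discrete.

Define
\[
j=h_1\nabla h_2-h_2\nabla h_1,\qquad \omega=j/|h|^2 .
\]
Since $\Delta h=-h$, we have ${\rm div}\,j=0$. Away from the zeros $\omega$ is the gradient of the local phase. In particular it is curl-free there, and
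\[
0\le j\cdot\omega=|h|^2|\omega|^2=|\nabla h|^2-\big|\nabla|h|\big|^2 .
\]

{\em Step 2: $\omega$ has a finite mean.} For $\tau>0$ put $\rho=(|h|^2+\tau^2)^{1/2}$. Away from the zeros,
\[
\Delta\rho=\frac{|\nabla h|^2-|h|^2}{\rho}-\frac{|h|^2\big|\nabla|h|\big|^2}{\rho^3}\ \ge\ \frac{|h|^2|\omega|^2-|h|^2}{\rho}.
\]
Both $\nabla\rho$ and $\Delta\rho$ are stationary and integrable, so $\E\,\Delta\rho=0$. Letting $\tau\to0$ gives $\E\big(|h||\omega|^2\big)\le\E|h|$. By the Cauchy--Schwarz inequality,
\be\label{omega}
\E|\omega|\le\big(\E|h|\;\E|h|^{-1}\big)^{1/2}<\infty .
\ee

{\em Step 3: there is no net current.} Write $h_i=P_iU$, where $P_1,P_2$ are real constant-coefficient differential operators, homogeneous of order $m$. By the product rule, both $(P_1U)\,\partial_lP_2U$ and $(P_2U)\,\partial_lP_1U$ differ from $(-1)^mU\,\partial_lP_1P_2U$ by a divergence. Hence
\[
j_l=\sum_k\partial_kT_{lk},
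\]
where $T$ is quadratic in $U$ and its derivatives, and so has a finite mean. This is the only place where polarization is used.

Write $j=\nabla^\perp\psi$, and let $\psi_\ell$ be the convolution of $\psi$ with a smooth mollifier of radius $\ell$. At every point,
\[
\E|\psi-\psi_\ell|\le\ell\,\E|j|,\qquad \E|\nabla\psi_\ell|\le C\ell^{-1}\,\E|T| .
\]
Take $\ell=\sqrt R$, and let $c_R$ be the average of $\psi_\ell$ over $B_R=B_R(0)$. The $L^1$ Poincar\'e inequality gives
\be\label{psi}
\frac1{|B_R|}\,\E\int_{B_R}|\psi-c_R|\,dx\le C\sqrt R .
\ee

{\em Step 4: without winding the phase is constant.} Suppose that almost surely every zero has winding number zero. We claim that, almost surely,
\be\label{curl}
\int\nabla^\perp\Phi\cdot\omega\,dx=0\qquad\hbox{for all }\Phi\in C_c^\infty(\R^2).
\ee
Remove small discs around the finitely many zeros in the support of $\Phi$, and apply Stokes' theorem. The circulation of $\omega$ around a zero $p$ vanishes. The boundary term on a circle of radius $r$ about $p$ is therefore $\oint(\Phi-\Phi(p))\,\omega\cdot dl$, whose absolute value is at most $Cr\oint|\omega|$. By Eq.~(\ref{omega}), $\omega$ is locally integrable, so this bound tends to zero along a sequence of radii. This proves Eq.~(\ref{curl}).

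Let $F$ be smooth, bounded and nondecreasing, with $F'=1$ on $[-1,1]$. Let $\chi\ge0$ be smooth, equal to $1$ on $B_1$, and supported in $B_2$. Put $L=R^{3/4}$, and apply Eq.~(\ref{curl}) to
\[
\Phi(x)=\chi(x/R)\;L\,F\big((\psi(x)-c_R)/L\big).
\]
Differentiating $F$ produces the nonnegative term $\chi F'\,j\cdot\omega$. Differentiating $\chi$ produces a term bounded by $CL|\omega|/R$. Consequently
\[
\frac1{|B_R|}\,\E\int_{B_R\cap\{|\psi-c_R|\le L\}}j\cdot\omega\,dx\ \le\ CR^{-1/4}\,\E|\omega| .
\]
By Eq.~(\ref{psi}), the expected fraction of $B_R$ on which $|\psi-c_R|>L$ is at most $CR^{-1/4}$. Stationarity now gives
\[
\E\min(j\cdot\omega,1)\le CR^{-1/4}.
\]
Letting $R\to\infty$, we find that $\omega=0$ almost surely.

The complement of the zero set is connected, so $h$ has a constant phase. Then $|h|$ is a nonnegative solution of the Helmholtz equation which is not identically zero. But the mean of such a solution over a circle of radius $3$ is its central value times the Bessel value $J_0(3)<0$. This is a contradiction. $\square$

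\bigskip\noindent{\bf Proof of Theorem 2}

\medskip\noindent
We assume $\delta<\min(1/2,\pi/q_{\max})$, and write $\langle\cdot\rangle$ for the $\mu$-average over the torus. Since $b\le\delta$, the torus modes $e^{iq\cdot x}$ with $|q|<q_{\max}$ are orthonormal for this average. With $\hat s(q)=\langle s\,e^{-iq\cdot x}\rangle$ we have
\[
h(x)=\sum_q\widehat W(q)\,\hat s(q)\,e^{iq\cdot x},
\]
and $-\delta\le W\le1$ as an operator on $L^2(\mu)$.

The inequality $\lambda_\parallel>1/2$ holds on an annulus. For all large $N$ the torus therefore has two wavevectors $q,q'$ with
\be\label{two}
\lambda_\parallel(|q|)\ge\tfrac12,\qquad\lambda_\parallel(|q'|)\ge\tfrac12,\qquad|e_q\cdot e_{q'}|\le\tfrac12 .
\ee
This is the only condition that we impose on $N$.

{\em Step 1: alignment.} Since $W\ge-\delta$, the first inequality in Eq.~(\ref{basic}) gives $|s|^2-1\ge-\kappa\delta$ at every site. If $|s|\le1$ at a site, Eq.~(\ref{steady}) then gives $|h|\le\delta$ there. So $s$ is a positive multiple of $h$ wherever $|h|>\delta$.

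{\em Step 2: the mean susceptibility is bounded.} For $q$ as in Eq.~(\ref{two}), the field $\varphi=\sqrt2\,e_q\cos(q\cdot x+\alpha)$ is a normalized eigenvector of $W$ with eigenvalue at least $1/2$. Since $W+\delta\ge0$, Eq.~(\ref{basic}) implies
\[
\tfrac12\langle f\,n\cdot\varphi\rangle^2\le\big\langle(|h|+\delta)f^2\big\rangle .
\]
The choice $f=n\cdot\varphi/(|h|+\delta)$ gives $\langle(n\cdot\varphi)^2/(|h|+\delta)\rangle\le2$. Averaging over $\alpha=0$ and $\alpha=\pi/2$, we get $\langle(n\cdot e_q)^2/(|h|+\delta)\rangle\le2$. The same holds for $q'$, and $(n\cdot e_q)^2+(n\cdot e_{q'})^2\ge1/2$. Therefore
\be\label{eight}
\Big\langle\frac1{|h|+\delta}\Big\rangle\le8 .
\ee

{\em Step 3: the input is nearly a polarized wave.} Equation~(\ref{steady}) gives
\[
\langle|s|^2\rangle^2\le\langle|s|^4\rangle=\langle|s|^2\rangle+\kappa\langle s\cdot Ws\rangle\le2\langle|s|^2\rangle .
\]
Hence $\sum_{|q|<q_{\max}}|\hat s(q)|^2\le2$. Define $U$ by
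\[
\widehat U(q)=\frac{\lambda_\parallel(|q|)\;e_q\cdot\hat s(q)}{(i|q|)^m}\quad\hbox{if }\big||q|-1\big|\le\delta,
\]
and $\widehat U(q)=0$ otherwise. The function $U$ is real because $e_{-q}=(-1)^me_q$. As an operator with values in $\R^2$, $D$ has the symbol $(i|q|)^me_q$. By Eq.~(\ref{selective}), the Fourier coefficients of $h-DU$ are bounded by $\delta|\hat s(q)|$. Parseval's identity now gives the following bounds, in root mean square over the continuous torus. Each derivative of $U$ and of $h$ is $O(1)$. Each derivative of $h-DU$ and of $\Delta U+U$ is $O(\delta)$. This includes derivatives of order zero, and the constants depend only on the order and on $q_{\max}$.

{\em Step 4: compactness.} Suppose that the theorem fails with $(\delta,\eta,c)=(k^{-3},k^{-1},k^{-1})$ for every large integer $k$. In view of Step 1, there are then $k^{-3}$-selective filters, spacings $b_k\le k^{-3}$, strengths $\kappa_k$, tori of side $N_k$ satisfying Eq.~(\ref{two}), and stable states with fewer than $N_k^2/k$ disjoint $(1/k)$-pinwheels.

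Translate the corresponding pair $(U_k,h_k)$ by a uniformly distributed point of its torus. (Averaging over translations is a standard device; see, for example, Ref.~\cite{SS}.) This produces stationary random fields on $\R^2$. By Step 3 and the Sobolev inequalities, their laws are tight in $C^\infty(\R^2)$. Along a subsequence they converge to a stationary pair $(U,h)$. By Step 3 and Fatou's lemma, all derivatives of the limit have finite second moments, and
\[
\Delta U+U=0,\qquad h=DU .
\]

Fix $\tau>0$. The averages of $1/(|h_k|+\tau)$ over the sites and over the continuous torus differ by at most $\tau^{-2}b_k\,\E\sup_{B_1}|\nabla h_k|$, which tends to zero. Equation~(\ref{eight}) therefore gives $\E\,(|h(0)|+\tau)^{-1}\le8$. Letting $\tau\to0$ shows that Lemma 3 applies.

With positive probability, then, $h$ is nonzero and has nonzero winding on some circle of radius at most $1$. We may take its center and radius to be rational. By countability, there are a fixed circle $\Gamma$ and constants $\eta_0,p>0$ such that the following event has probability greater than $p$: the winding along $\Gamma$ is nonzero, and $|h|>\eta_0$ and $|\nabla h|<1/\eta_0$ on the closed $\eta_0$-neighborhood of $\Gamma$.

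This event is open in $C^\infty(\R^2)$, so its probability also exceeds $p$ for all large $k$ in the subsequence. In other words, the points $y$ of the torus for which $\Gamma+y$ is an $\eta_0$-pinwheel of $h_k$ cover an area of at least $pN_k^2$. A maximal $3$-separated set of such points has at least $pN_k^2/(9\pi)$ elements, and gives that many disjoint $\eta_0$-pinwheels. For large $k$ this contradicts the choice of the sequence. $\square$

\bigskip\noindent{\bf Proof of the Corollary}

\medskip\noindent
The argument for avoiding saddle points is standard\cite{PP}. On a finite lattice, Eq.~(\ref{evol}) is the gradient flow of a coercive polynomial, so all forward trajectories are bounded. By the theorem of {\L}ojasiewicz\cite{Loj}, each bounded trajectory of an analytic gradient flow converges to a single steady state.

Consider a steady state that is not stable. Its linearized flow has an expanding direction. By the center-stable manifold theorem\cite{Shub}, it has a neighborhood in which all points whose forward orbits stay in that neighborhood lie on a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover all the unstable steady states. A trajectory converging to one of these states therefore lies, at some integer time, on one of countably many null sets. The forward time maps are local diffeomorphisms, so the corresponding initial conditions form a null set.

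Every other trajectory converges to a stable state, to which Theorem 1 or Theorem 2 applies. In the first case we use $\lfloor N/(2R)\rfloor^2$ disjoint discs of radius $R$. The input field converges in $C^1$, so every $\eta$-pinwheel of the limit is an $(\eta/2)$-pinwheel at all late times. $\square$

\bigskip\noindent{\bf Proof of Theorem 3}

\medskip\noindent
{\em Step 1: a slightly compressed rainbow.} We use complex notation and first take $\nu=0$. For $k$ near $\bar q$,
\[
s_0=a\,e^{ikx_1},\qquad a^2=1+\kappa\lambda(k)>1,
\]
is a steady state. The operator of the quadratic form in Eq.~(\ref{Q}) is
\[
Hv=(2|s|^2-1)v+s^2\bar v-\kappa Wv .
\]
Put $v=e^{ikx_1}z$ and ${\bf k}=(k,0)$. On the pair $\big(\hat z(\xi),\overline{\hat z(-\xi)}\big)$, the operator $H$ acts as
\be\label{matrix}
\begin{pmatrix}a^2+d_+&a^2\\a^2&a^2+d_-\end{pmatrix},\qquad d_\pm=\kappa\big[\lambda(k)-\lambda(|{\bf k}\pm\xi|)\big].
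\ee
The determinant of this matrix is $a^2(d_++d_-)+d_+d_-$.

Write $\lambda(q)=\Psi(q^2)$ and $\tau_\pm=|\xi|^2\pm2k\xi_1$. For $k$ slightly larger than $\bar q$, the number $\alpha=-\Psi'(k^2)$ is small and positive. Since $\Psi''(\bar q^{\,2})<0$, Taylor's formula gives, for $|\xi|\le\xi_0$ with $\xi_0$ small,
\[
d_\pm=\kappa\big(\alpha\tau_\pm+\beta_\pm\tau_\pm^2\big),\qquad 0<c_0\le\beta_\pm\le C_0,
\]
where $c_0,C_0$ depend only on $\lambda$. Hence
\[
d_++d_-\ge\kappa\big[2\alpha|\xi|^2+c_0(\tau_+^2+\tau_-^2)\big],\qquad|d_+d_-|\le C\kappa^2(\alpha+\xi_0)^2(\tau_+^2+\tau_-^2).
\]
Fix $\xi_0$ small. For all small $\alpha$ and $|\xi|\le\xi_0$, the determinant is then at least $2a^2\kappa\alpha|\xi|^2$, and the trace is close to $2a^2$.

For $|\xi|\ge\xi_0$, consider first $k=\bar q$. Then $d_\pm\ge0$, and they vanish together only at $\xi=0$. Both tend to $\kappa\lambda(\bar q)>0$ as $|\xi|\to\infty$. So the matrix~(\ref{matrix}) is uniformly positive for $|\xi|\ge\xi_0$, and it remains so for $k$ close to $\bar q$.

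Fix such a $k>\bar q$. The lower eigenvalue of~(\ref{matrix}) is at least $c_1\min(|\xi|^2,1)$, with $c_1>0$, and the upper one is bounded away from zero. The only null vector occurs at $\xi=0$ and corresponds to $v=is_0$.

{\em Step 2: continuation.} Let $Y$ be the real Banach space of continuous $2\pi/k$-periodic functions of $x_1$ with $s(-x_1)=\overline{s(x_1)}$. On functions of $x_1$, a kernel of the form~(\ref{kernel}) acts on the real and imaginary parts separately, through the even multipliers $\lambda_\parallel$ and $\lambda_\perp$. Thus Eq.~(\ref{steady}) is an equation in $Y$.

Its linearization at $s_0$ is an invertible multiplication operator, with pointwise eigenvalues $a^2-1$ and $3a^2-1$, plus a compact operator. It is injective because $is_0\notin Y$, and hence it is invertible. The implicit function theorem gives steady states $s_\nu\in Y$ that converge uniformly to $s_0$ as $\nu\to0$.

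For small $\nu$ we have $|s_\nu|>1$, so the input $h_\nu$ does not vanish. By Eq.~(\ref{steady}), $s_\nu$ is then a smooth function of $h_\nu$, and so it is smooth. Differentiating Eq.~(\ref{steady}) shows that $\partial_1s_\nu\neq0$ is a null vector of the corresponding operator $H_\nu$.

{\em Step 3: stability persists.} Regard $H_\nu$ as a real operator on two-component fields, and complexify it. Its Bloch components $H_\nu(\xi)=e^{-i\xi\cdot x}H_\nu e^{i\xi\cdot x}$, for $\xi\in[-k/2,k/2]\times\R$, are bounded self-adjoint operators on $2\pi/k$-periodic functions of $x_1$. They depend on $\xi$ only through the multipliers $\widehat W(\xi+l{\bf k})$, $l\in\mathbb{Z}$. As $\nu\to0$ they converge in norm to $H_0(\xi)$, uniformly in $\xi$, and so do their $\xi$-derivatives.

By Step 1, $H_0(\xi)$ is uniformly positive outside any neighborhood of $\xi=0$. Near $\xi=0$ it has a simple lowest eigenvalue $E_0(\xi)\ge c_1|\xi|^2$, with $E_0(0)=0$, separated by a gap from the rest of the spectrum. Fix a small disc about $\xi=0$ on which the gap persists and the Hessian of $E_0$ is uniformly positive definite.

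For small $\nu$, positivity outside this disc persists. Inside it, perturbation theory for a simple eigenvalue\cite{Kato} gives a lowest eigenvalue $E_\nu$ that is $C^2$-close to $E_0$, while the rest of the spectrum stays positive. The null vector $\partial_1s_\nu$ forces $E_\nu(0)=0$. Since $H_\nu$ is real, $E_\nu$ is even, so $\nabla E_\nu(0)=0$. Its Hessian is positive definite, and therefore $E_\nu(\xi)>0$ for $\xi\ne0$.

Thus every $H_\nu(\xi)$ is nonnegative, and the only null vector is the translation mode at $\xi=0$. This proves stability in the plane. A compatible torus involves only a discrete subset of the same Bloch components, which gives the remaining claims. $\square$

\end{document}
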